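# A CAUCHY–HADAMARD FORMULA FOR SUM OF SQUARES PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a real polynomial $p$, let $\lambda_r$ be the least $\lambda\ge 0$ for which $p+\lambda\sum_i x_i^{2r}$ is a sum of squares. Let $d$ be the sup-norm distance from the origin to the points where $p$ fails, at some finite order, to be a sum of squares. We show that $\lambda_r^{1/2r}\to 1/d$ if $p$ has finitely many real zeros of norm less than $d$. If $p$ is nonnegative with finitely many real zeros, then $r\lambda_r^{1/2r}\to\frac{\pi}{2}\tau$, where $\tau\in[0,\infty]$ is the infimum of the exponential types of representations of $p$ as a countable sum of squares of entire functions. We apply this to upper bounds in unconstrained minimization.

## 1. INTRODUCTION

Let $p$ be a polynomial of degree $2m$ with finite infimum $p^*$ over $\mathbb{R}^n$. Jibetean and Laurent [8], building on Hanzon and Jibetean [6], approximate $p^*$ from above by means of the perturbation $p+\lambda\sum_i x_i^{2m+2}$. Their semidefinite programs incorporate the gradient equations of this polynomial. We ask what happens if one drops these equations and raises the exponent instead.

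Let $\Sigma$ be the cone of sums of squares of polynomials, and set $\Theta_r(x):=\sum_{i=1}^n x_i^{2r}$. The ordinary sum of squares bound [10] for the perturbed polynomial is

$$(1)\qquad \rho_{r,\lambda}:=\sup\{\rho \mid p+\lambda\Theta_r-\rho\in\Sigma\}.$$

For any polynomial $p$ and $2r>\deg p$, define the *threshold*

$$(2)\qquad \lambda_r(p):=\inf\{\lambda\ge0\mid p+\lambda\Theta_r\in\Sigma\}\in[0,\infty].$$

As $\Sigma$ is closed in each degree, $\rho_{r,\lambda}$ is an upper bound on $p^*$ exactly when $\lambda\ge\lambda_r(p-p^*)$. If $p-p^*\notin\Sigma$, all these thresholds are positive, so no fixed exponent serves for all small $\lambda$. Our subject is the behaviour of $\lambda_r$ as $r\to\infty$.

1.1. **Some known results on perturbations.** Lasserre [11] shows that adding $\epsilon\sum_{j\le r}\Theta_j/j!$ makes a nonnegative polynomial a sum of squares for large $r$. Klep, Magron and Schötz [9] give effective bounds for perturbations of this factorial kind. Cartis and Zhu [5] study a different regime, with a fixed degree and a large weight.

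The closest work is that of Lasserre and Netzer [12]. They prove that $p+\epsilon(1+\Theta_r)\in\Sigma$ for large $r$ whenever $\epsilon>0$ and $p\ge0$ on $[-1,1]^n$. For the Motzkin polynomial, an example in their paper gives an exponentially decreasing bound on $\lambda_r$. The perturbation in (2), like that of [8], has no constant term, and $\lambda_r$ can then be infinite for all $r$ even if $p\ge0$.

On compact sets, optimal worst-case degree bounds have recently been obtained by Taveira Blomenhofer et al. [18] and by Zhao and Gan [19]. They describe orders of growth as the positivity margin tends to zero. We are not aware of earlier exact asymptotics for (2) for a general class of polynomials.

1.2. **Our results.** The Taylor coefficients $a_r$ of a function determine its radius of convergence through $\limsup|a_r|^{1/r}$. For an entire function of exponential type $\tau$, they satisfy $\limsup r|a_r|^{1/r}=e\tau$. We prove analogues of both formulas for $\sqrt{\lambda_r}$, with $\pi/2$ in place of $e$.

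Call $a\in\mathbb{R}^n$ *obstructed* if, for some $N$, the polynomial $p$ is not a sum of squares modulo $\mathfrak m_a^N$, where $\mathfrak m_a$ is the ideal of $a$. Points with $p(a)<0$ are obstructed and points with $p(a)>0$ are not. For zeros of $p$, this is a formal version of the notion of a bad point (see [1]). Set

$$d(p):=\inf\{\|a\|_\infty\mid a\text{ is obstructed}\}\in[0,\infty].$$

If $p$ has finitely many real zeros with $\|x\|_\infty<d(p)$, then (Theorem 9)

$$(3)\qquad \lim_{r\to\infty}\lambda_r(p)^{1/2r}=\frac1{d(p)}.$$

Next, let $\mathcal E_\tau$ be the space of entire maps $f:\mathbb{C}^n\to\ell^2(\mathbb{C})$ with $\|f(z)\|=O(e^{\tau\|z\|_\infty})$. Define the *type* of $p$ by

$$\tau(p):=\inf\{\tau>0\mid p=\|f\|^2\text{ on }\mathbb{R}^n\text{ for some }f\in\mathcal E_\tau\}\in[0,\infty].$$

It vanishes exactly when $p\in\Sigma$. If $p$ is nonnegative with finitely many real zeros, then (Theorem 13)

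$$(4)\qquad \lim_{r\to\infty}r\,\lambda_r(p)^{1/2r}=\frac\pi2\,\tau(p).$$

A nonnegative polynomial has finite type if its leading form and its Hessians at its zeros are positive definite (Theorem 14). Among polynomials of degree $2m\ge4$ in at least five variables with positive infimum, the slowest decay of $\lambda_r^{1/2r}$ is of order $r^{-2/m}$ (Theorem 15, whose upper bound uses [18]).

Several ingredients have precedents. Markov's inequality is used for degree lower bounds by Stengle [17]. Analytic sums of squares are turned into polynomial certificates in [19], by Taylor truncation. Sums of squares of exponential type occur in Rudin's work on positive definite functions [14, 15], and passing from polynomials to such functions follows Bernstein's limit theorems in approximation theory. To reach the sharp constant in (4), we interpolate at the poles of a Butterworth filter [4] and bound the error by sums of squares inequalities.

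1.3. **Contents of the paper.** Section 2 collects the algebraic and analytic tools. Section 3 proves the asymptotic formulas. Section 4 returns to the bound (1) and to some examples from [8].

## 2. PRELIMINARIES

2.1. **Sums of squares.** We write $g\preceq h$ when $h-g\in\Sigma$. In one variable this is equivalent to $g\le h$ on $\mathbb{R}$. For $h=\sum h_\alpha x^\alpha$, set $|h|_R:=\sum|h_\alpha|R^{|\alpha|}$; this norm is submultiplicative. Note that $\Theta_0=n$. The letters $c,C$ denote positive constants, independent of the parameter tending to infinity, which may change from line to line.

LEMMA 1. *If $h$ is a form of degree $2k$, then $\pm h\preceq|h|_1\Theta_k$. If all monomials of $h$ have degree between $2k$ and $2r$, then $\pm h\preceq|h|_1(\Theta_k+\Theta_r)$.*

*Proof.* For $|\alpha|=2k>0$, Hurwitz's form of the arithmetic-geometric inequality gives $\pm x^\alpha\preceq\sum_i\frac{\alpha_i}{2k}x_i^{2k}$ (see [13]). This proves the first claim. For $|\alpha|=2j+1$, factoring $x^\alpha$ into monomials of degrees $j$ and $j+1$ gives $\pm x^\alpha\preceq\frac12(\Theta_j+\Theta_{j+1})$. Finally, $\Theta_j\preceq\Theta_k+\Theta_r$ for $k\le j\le r$. ∎

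LEMMA 2. *Let $w=\sum_i q_i(x_i)^2$ with all $q_i\neq0$, and fix $\rho,D>0$. There is a constant $C$ such that, for large $k$ and $k\le r\le k+D$,*
$$w-h+C|h|_1\Theta_r\in\Sigma$$
*whenever $|h|_1\le\rho^{-2k}$ and all monomials of $h$ have degree between $2k$ and $2r$.*

*Proof.* Choose $0<\eta<\min(1,\rho)$ and $N$ such that $q_i(t)^2\ge ct^{2N}$ for $|t|\le\eta$. For large $k$, we have $|h|_1t^{2k}\le q_i(t)^2$ on this interval. Outside it, $t^{2k}\le\eta^{-2D}t^{2r}$. Hence $|h|_1\Theta_k\preceq w+\eta^{-2D}|h|_1\Theta_r$. Now apply Lemma 1. ∎

LEMMA 3. *Let $\mathcal T=\Sigma+g\Sigma$ and $K=\{g\ge0\}$. Assume that $p\ge0$ on $K$, with a finite set $Z$ of zeros there. Then there are $s\in\mathcal T$ and monic real-rooted polynomials $q_i$ such that $sp-w\in\mathcal T$, where $w=\sum_iq_i(x_i)^2$.*

*Proof.* The polynomial $w_0:=\sum_i\prod_{a\in Z}(x_i-a_i)^2$ vanishes on $\{g\ge0,\,-p\ge0\}=Z$. The Positivstellensatz [3, §4.4] gives $-w_0^{2N}\in\mathcal T-p\mathcal T$ for some $N\ge1$. Take $q_i(t):=\prod_{a\in Z}(t-a_i)^{2N}$, so that $w\preceq w_0^{2N}$. ∎

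THEOREM 4. [16, Corollary 3.17] *Let $\mathcal T$ be a finitely generated preordering defining a compact set $K$. Assume that $p\ge0$ on $K$, with finitely many zeros there. If, at each such zero $a$, $p$ lies in the preordering generated by $\mathcal T$ in $\mathbb{R}[[x-a]]$, then $p\in\mathcal T$.*

2.2. **Entire functions.** For a nonzero univariate polynomial $\phi$ and real $a,\eta$ with $\eta\ne0$, Poisson's formula gives

$$(5)\qquad \log|\phi(a+\mathrm i\eta)|\le\frac1\pi\int_{\mathbb{R}}\frac{|\eta|\log|\phi(t)|}{(t-a)^2+\eta^2}\,dt .$$

Equality holds if $\phi$ has no zero in the open half-plane containing $a+\mathrm i\eta$.

LEMMA 5. *Let $f_j:\mathbb{C}^n\to\ell^2$ be entire and locally uniformly bounded. Along a subsequence, $\|f_j(z)\|\to\|f(z)\|$ for all $z$, for some entire $f:\mathbb{C}^n\to\ell^2$.*

*Proof.* By Cauchy's estimates, the Gram matrices of the Taylor coefficients of $f_j$ converge entrywise along a subsequence. The limit is positive semidefinite, so it is the Gram matrix of vectors $v_\alpha\in\ell^2$. Set $f(z):=\sum v_\alpha z^\alpha$. The same estimates show that $f$ is entire and justify passing to the limit in the series for $\|f_j(z)\|^2$. ∎

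LEMMA 6. *Let $\deg p\le2m$. If $p=\|f\|^2$ on $\mathbb{R}^n$ and $f\in\mathcal E_\tau$, then*
$$(6)\qquad \|f(z)\|\le C(1+\|z\|_\infty)^m e^{\tau\|\operatorname{Im}z\|_\infty},$$
*where $C$ depends only on $p$ and $m$. Moreover, $\tau(p)=0$ if and only if $p\in\Sigma$.*

*Proof.* Write $z=x+\mathrm iy$ and let $u$ be a unit vector. The function $\langle f(x+ty),u\rangle/(t+\mathrm i)^m$ has exponential type at most $\tau\|y\|_\infty$ in the upper half-plane. On $\mathbb{R}$ it is bounded by $C(1+\|z\|_\infty)^m$. The Phragmén–Lindelöf theorem [2, §6.2], applied at $t=\mathrm i$, gives (6).

If $\tau(p)=0$, then (6) and Lemma 5 give a representation $p=\|f\|^2$ with $f$ of polynomial growth on $\mathbb{C}^n$. Such an $f$ is a polynomial, so $p\in\Sigma$. The converse is clear. ∎

THEOREM 7. (Akhiezer; see [2, §7.5]) *An entire function of one variable of exponential type $2\sigma$, nonnegative and of polynomial growth on $\mathbb{R}$, equals $|H|^2$ on $\mathbb{R}$ for some entire $H$ of exponential type $\sigma$.*

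The constant $\pi/2$ enters the upper bound through the next lemma.

LEMMA 8. *Fix $\beta>\pi/2$. For large $S$ and $k=\lceil\beta S\rceil$, there is a polynomial $G$ of degree less than $k$ such that, for each fixed $j\ge0$,*
$$\Big|\frac{d^j}{dt^j}\big(e^{\mathrm it}-G(t)\big)\Big|\le C_je^{-cS}\big(1+(t/S)^{2k}\big)^{1/2}\qquad(t\in\mathbb{R}).$$

*Proof.* Set $\omega(z):=\prod_{l=1}^k\big(z/S-e^{\mathrm i\pi(2l-1)/2k}\big)$. Its zeros lie in the upper half-plane, and $|\omega(t)|^2=1+(t/S)^{2k}$ on $\mathbb{R}$. Let $G$ interpolate $e^{\mathrm iz}$ at these zeros. Choose $\eta>0$ with $2\beta>\pi(1+\eta^2)$. The residue theorem in $\operatorname{Im}z>-\eta S$ gives

$$(7)\qquad e^{\mathrm it}-G(t)=\frac{\omega(t)}{2\pi\mathrm i}\int_{\operatorname{Im}z=-\eta S}\frac{e^{\mathrm iz}}{\omega(z)(z-t)}\,dz .$$

For $z=S(a-\mathrm i\eta)$, the equality case of (5) yields
$$\log|\omega(z)|\ge\frac k\pi\int_{\mathbb{R}}\frac{\eta\log^+|t|}{(t-a)^2+\eta^2}\,dt\ge\frac{2k\eta}{\pi}\int_1^\infty\frac{\log t}{t^2+\eta^2}\,dt\ge\frac{2k\eta}{\pi(1+\eta^2)}.$$
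The middle inequality holds because $\log^+|t|$ increases with $|t|$, so the integral is smallest at $a=0$.

We also have $|\omega(z)|\ge|\omega(Sa)|\ge\max(1,|a|)^k$. Taking the geometric mean of these two bounds, with weights $1-2/k$ and $2/k$, we obtain
$$\int_{\operatorname{Im}z=-\eta S}\Big|\frac{e^{\mathrm iz}}{\omega(z)}\Big|\,|dz|\le CS\exp\Big(\eta S-\frac{2(k-2)\eta}{\pi(1+\eta^2)}\Big)\le Ce^{-2cS}.$$
The zeros of $\omega$ have imaginary part at least $S/k$, so $|\omega^{(j)}(t)|\le(k^2/S)^j|\omega(t)|$. Differentiating (7) finishes the proof. ∎

## 3. ASYMPTOTICS OF THE THRESHOLD

3.1. **The radius.**

THEOREM 9. *Every polynomial $p$ satisfies $\liminf_r\lambda_r(p)^{1/2r}\ge1/d(p)$. If $p$ has finitely many real zeros with $\|x\|_\infty<d(p)$, then (3) holds.*

*Proof.* Suppose that $p$ is not a sum of squares modulo $\mathfrak m_a^N$. If $a=0$, then $\lambda_r(p)=\infty$ for $2r\ge N$. Assume $a\ne0$.

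For a matrix $X$ indexed by the exponents $|\alpha|<N$, let $\Delta(X)$ be the Euclidean norm of the vector of Taylor coefficients at $a$, of order less than $N$, of $p-\sum X_{\alpha\beta}(x-a)^{\alpha+\beta}$. Set
$$\phi(t):=\min\{\Delta(X)\mid X\text{ positive semidefinite},\ \operatorname{tr}X\le t\}.$$
This function is positive, nonincreasing and semialgebraic. Hence $\phi(t)\ge ct^{-A}$ for some $A$ and all $t\ge1$ [3, §2.6].

Suppose that $\epsilon:=\lambda_r(p)\|a\|_\infty^{2r}\le1$. Write $p+\lambda_r(p)\Theta_r=\|g\|^2$, with $g$ a vector of real polynomials of degree at most $r$. Then $\|g\|\le C$ on the cube $\|x\|_\infty\le\|a\|_\infty$, and Markov's inequality gives $\|\partial^\alpha g(a)\|\le Cr^{2|\alpha|}$ for $|\alpha|<N$. The Gram matrix $X$ of the Taylor coefficients of $g$ at $a$ therefore has $\operatorname{tr}X\le Cr^{4N}$ and $\Delta(X)\le Cr^N\epsilon$. It follows that $\epsilon\ge cr^{-N-4NA}$. Thus $\liminf_r\lambda_r(p)^{1/2r}\ge1/\|a\|_\infty$, which proves the first assertion.

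For the second, fix $0<R<d(p)$ and an integer $b\ge1$. Set $\theta:=\Theta_b(x/R)$, $K:=\{\theta\le1\}$ and $\mathcal T:=\Sigma+(1-\theta)\Sigma$. The compact set $K$ contains no obstructed point, so $p\ge0$ on $K$. Take $s,w$ from Lemma 3 and a constant $\kappa>\max_Ks$.

We first check that $p\in\mathcal T$. At a zero $a\in K$, the ideal of $\mathbb{R}[[x-a]]$ generated by the $q_i^2$ contains a power of $\mathfrak m_a$. Since $a$ is not obstructed, $p=\sigma+\sum_iq_i^2h_i$ with $\sigma\in\Sigma$ and power series $h_i$ vanishing at $a$. Hence
$$\kappa p=(\kappa-s)\sigma+(sp-w)+\sum_iq_i^2\big(1+(\kappa-s)h_i\big).$$
Power series with a positive constant term are squares, so Theorem 4 gives $p\in\mathcal T$.

Theorem 4 also gives $\kappa-s\in\mathcal T$. Therefore
$$\kappa p-w=(\kappa-s)p+(sp-w)=\sigma_0+\sigma_1(1-\theta)$$
for some $\sigma_0,\sigma_1\in\Sigma$. If $\sigma_1=0$, then $p\in\Sigma$ and we are done. Otherwise, given a large $r$, let $j$ be the largest even integer with $2bj+\deg\sigma_1\le2r$. As $1-t+t^j\ge0$ on $\mathbb{R}$, we get
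$$\kappa p\succeq w-\sigma_1\theta^j.$$
Put $k:=bj$. Then $r-k$ is bounded and $|\sigma_1\theta^j|_1\le C(n^{1/2b}/R)^{2k}$. Lemma 2 gives $\limsup_r\lambda_r(p)^{1/2r}\le n^{1/2b}/R$. Let $b\to\infty$ and $R\to d(p)$. ∎

3.2. **The type.** The lower bound in (4) needs no assumption on the zeros.

LEMMA 10. *Every nonnegative $p$ satisfies $\liminf_r r\lambda_r(p)^{1/2r}\ge\frac\pi2\tau(p)$.*

*Proof.* Let $\deg p=2m$ and let $\gamma$ exceed the lower limit. For infinitely many $r$, with $R:=r/\gamma$, we can write $p+\Theta_r(x/R)=\|g_r\|^2$ with a polynomial vector $g_r$. On $\mathbb{R}^n$,
$$\|g_r(x)\|\le C(1+\|x\|_\infty)^m\max(1,\|x\|_\infty/R)^r.$$
Let $z=x+\mathrm iy$ with $\|x\|_\infty<R$, and put $\mu:=\|y\|_\infty/(R-\|x\|_\infty)$. For real $t$, we have $\|x+ty\|_\infty/R\le\max(1,\mu|t|)$. Moreover,
$$\frac1\pi\int_{\mathbb{R}}\frac{\log^+(\mu|t|)}{1+t^2}\,dt\le\frac{2\mu}\pi .$$
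Applying (5) at $\mathrm i$ to $t\mapsto\langle g_r(x+ty),u\rangle$, for all unit vectors $u$, gives
$$\|g_r(z)\|\le C(1+\|z\|_\infty)^m\exp\Big(\frac{2r\|y\|_\infty}{\pi(R-\|x\|_\infty)}\Big).$$
By Lemma 5, there is an entire $f$ with $\|f\|^2=p$ on $\mathbb{R}^n$ which satisfies a bound (6) with $\tau=2\gamma/\pi$. Thus $\tau(p)\le2\gamma/\pi$. ∎

For the upper bound, fix $\gamma>0$, let $R\to\infty$, and set
$$k:=\lceil\gamma R\rceil,\qquad W_\ell:=n+\Theta_\ell(x/R).$$
Lemma 1 gives

$$(8)\qquad \pm h\preceq|h|_RW_\ell\quad\text{whenever }\deg h\le2\ell .$$

Call a family $h=h_R$ of real polynomials *small* if, for some constants $b\in\mathbb{N}$ and $c>0$, we have $\pm h\preceq e^{-cR}W_{k+b}$ for all large $R$. By (8), a family of bounded degree with exponentially decreasing coefficients is small.

LEMMA 11. *Let $q_1,\dots,q_n$ be fixed monic real-rooted polynomials. If $h$ is small and lies in the ideal generated by the $q_i(x_i)^2$, then $h=\sum_iq_i(x_i)^2h_i$ with all $h_i$ small.*

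*Proof.* By (8), smallness is preserved under sums and under multiplication by a fixed square. Every polynomial is a difference of two squares, so it is preserved under multiplication by any fixed polynomial.

We claim that the quotient of a small $h$ on division by $x_i-a$ is small, for fixed real $a$. Say $\pm h\preceq\delta W_\ell$, so that $\deg h\le2\ell$. For $|a|\le R$ and $0\le t\le1$, let $A_t$ replace $x_i$ by $a+t(x_i-a)$. A univariate inequality gives $W_\ell\circ A_t\preceq2W_\ell$, and hence $\pm h\circ A_t\preceq2\delta W_\ell$.

Let $L$ be a linear functional on polynomials of degree at most $2\ell$ that is nonnegative on squares. Markov's inequality for $t\mapsto L(h\circ A_t)$ gives, at $t=1$,
$$|L((x_i-a)\partial_ih)|\le16\ell^2\delta L(W_\ell).$$
Use this for $a=0$ and $a=1$ and subtract. By duality, $\pm\partial_ih\preceq32\ell^2\delta W_\ell$. For fixed $a$, the quotient equals $\int_0^1(\partial_ih)\circ A_t\,dt$, which proves the claim.

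Now divide $h$ by $q_1^2$, the remainder by $q_2^2$, and so on. All quotients and remainders are small. The last remainder lies in the ideal and has degree less than $2\deg q_i$ in each $x_i$, so it is zero. ∎

LEMMA 12. *Let $p=\|f\|^2$ on $\mathbb{R}^n$, with $f\in\mathcal E_{\tau_0}$, and let $\gamma>\pi\tau_0/2$. There are $\ell^2$-valued polynomials $g=g_R$ such that $p-\|g\|^2$ is small and each derivative of $f-g$ at each fixed real point is $O(e^{-cR})$.*

*Proof.* Let $\deg p=2m$. Choose $\tau_0<\tau<2\gamma/\pi$, and set $\Omega:=\{\xi\in\mathbb{R}^n\mid\sum|\xi_i|\le\tau\}$. By (6) and the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1], the Fourier transforms of the components of $f$ are supported in $(\tau_0/\tau)\Omega$. Let $\chi$ be a real smooth function supported in $\Omega$ and equal to $1$ near that set. Define
$$J\varphi:=(2\pi)^{-n}\int f(y)\int\chi(\xi)\varphi(\xi)e^{-\mathrm i\xi\cdot y}\,d\xi\,dy,$$
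$$B\Phi:=(2\pi)^{-2n}\iint\langle f(y),f(y')\rangle\iint\chi(\xi)\chi(\xi')\Phi(\xi,\xi')e^{-\mathrm i\xi\cdot y+\mathrm i\xi'\cdot y'}\,d\xi\,d\xi'\,dy\,dy'.$$
With $\nu:=m+n+1$, integration by parts shows that $J$ is bounded for the $C^\nu(\Omega)$ norm, and $B$ for the $C^{2\nu}(\Omega^2)$ norm. Furthermore,
$$J[e^{\mathrm i\xi\cdot x}]=f(x),\qquad B[\varphi(\xi)\overline{\psi(\xi')}]=\langle J\varphi,J\psi\rangle .$$

Take $G$ from Lemma 8 with $S=\tau R$ and $\beta=\gamma/\tau$, and set $g(x):=J[G(\xi\cdot x)]$. The assertion about derivatives follows from Lemma 8.

Let $\bar G$ be $G$ with conjugated coefficients, and put $\Gamma(t):=G(t/2)\bar G(-t/2)$. Expanding $B[e^{\mathrm i(\xi-\xi')\cdot x}]=p(x)$ in homogeneous components $p_j$ gives
$$B[\Gamma((\xi-\xi')\cdot x)]=\sum_{j\le2m}\mathrm i^{-j}\Gamma^{(j)}(0)\,p_j(x).$$
Since $\Gamma^{(j)}(0)=\mathrm i^j+O(e^{-cR})$, this differs from $p$ by exponentially small coefficients. On the other hand, it differs from $\|g\|^2$ by $B\Phi$, where
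$$\Phi:=G(\xi\cdot x)\bar G(\xi'\cdot x)-\Gamma((\xi-\xi')\cdot x).$$

Set $\ell:=k+2\nu+1$. Let $L$ be a linear functional on polynomials of degree at most $2\ell$, nonnegative on squares, with $L(W_\ell)=1$. Extend it to complex polynomials. By (8), duality and the boundedness of $B$, it suffices to show that

$$(9)\qquad \|L(\Phi)\|_{C^{2\nu}(\Omega^2)}=O(e^{-cR}),\quad\text{uniformly in }L.$$

Put $E:=G'-\mathrm iG$, $\zeta:=(\xi+\xi')/2$, $\xi_t:=\xi-t\zeta$ and $\xi'_t:=\xi'-t\zeta$. For $0\le t\le1$, both $\xi_t$ and $\xi'_t$ lie in $\Omega$, as $\Omega$ is convex and symmetric. Differentiating $G(\xi_t\cdot x)\bar G(\xi'_t\cdot x)$ in $t$ gives
$$\Phi=\int_0^1(\zeta\cdot x)\big[E(\xi_t\cdot x)\bar G(\xi'_t\cdot x)+G(\xi_t\cdot x)\bar E(\xi'_t\cdot x)\big]dt .$$
Each derivative of order at most $2\nu$ in $(\xi,\xi')$ is therefore an integral of bounded linear combinations of terms
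$$x^\alpha E^{(a)}(\eta\cdot x)\,\bar G^{(b)}(\eta'\cdot x),\qquad |\alpha|\le2\nu+1,\quad a,b\le2\nu,\quad\eta,\eta'\in\Omega,$$
and of their conjugates.

Lemma 1 gives $(\eta\cdot x/S)^{2k}\preceq\Theta_k(x/R)$ for $\eta\in\Omega$. The estimates of Lemma 8 are univariate, so they imply
$$|E^{(a)}(\eta\cdot x)|^2\preceq Ce^{-cR}W_k,\qquad |G^{(b)}(\eta'\cdot x)|^2\preceq CW_k .$$
By the Cauchy–Schwarz inequality for $L$ and by (8), the squared modulus of $L$ on any of these terms is at most
$$Ce^{-cR}L(x^{2\alpha}W_k)L(W_k)\le Ce^{-cR}R^{2|\alpha|}.$$
This proves (9). ∎

THEOREM 13. *If $p$ is nonnegative and has finitely many real zeros, then (4) holds in $[0,\infty]$.*

*Proof.* By Lemma 10, we may assume $\tau(p)<\infty$. Fix $\gamma>\frac\pi2\tau(p)$ and take $f,g$ as in Lemma 12. Lemma 3 with $\mathcal T=\Sigma$ gives $s\in\Sigma$ such that
$$v:=sp\succeq w=\sum_iq_i(x_i)^2 .$$

We first move the approximation error into the ideal of the $q_i^2$. By Hermite interpolation, there is an $\ell^2$-valued polynomial $g_0$ of bounded degree that agrees with $f-g$ to order $2\sum_i\deg q_i$ at every common zero of the $q_i(x_i)$. Its coefficients are $O(\epsilon)$, where $\epsilon=e^{-cR}$. Since
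$$\pm2\operatorname{Re}\langle g,g_0\rangle\preceq\epsilon\|g\|^2+\epsilon^{-1}\|g_0\|^2,$$
the family $p-\|g+g_0\|^2$ is still small. Its order of vanishing at the common zeros places it in the ideal of the $q_i^2$. Lemma 11 now gives

$$(10)\qquad p\succeq-\delta\,wW_\ell\succeq-\delta\,vW_\ell,$$

where $\delta$ decreases exponentially in $R$ and $\ell=k+b$ for a constant $b$.

Next we absorb this error. Set $\kappa:=4n|s|_R$, $u:=s/\kappa$ and $U:=1-u+u^2\in\Sigma$. Multiplying (10) by $\kappa U$ gives
$$\kappa p\succeq v(1-h),\qquad h:=u+\kappa\delta\,UW_\ell .$$
As $\kappa$ grows at most polynomially, $|h|_R\le1/(2n)$ for large $R$. With $j:=\ell+\deg s$, relation (8) yields $2h\preceq1+\Theta_j(x/R)$. Hence
$$2\kappa p\succeq w-v\,\Theta_j(x/R).$$

Given a large $r$, choose $R=r/\gamma+O(1)$ so that $2j+\deg v=2r$. Since $\kappa$ is bounded away from zero, Lemma 2 gives $\lambda_r(p)\le CR^{-2j}$. As $r-j$ is constant, $\limsup_r r\lambda_r(p)^{1/2r}\le\gamma$. ∎

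3.3. **Finite type and the slowest decay.**

THEOREM 14. *Let $p\ge0$ have a positive definite leading form and a positive definite Hessian at each real zero. Then $\tau(p)<\infty$.*

*Proof.* Let $\deg p=2m>0$. The zero set $Z$ is compact and discrete, hence finite. Write $y:=\sum x_i^2$ and $P(y):=\epsilon\prod_{a\in Z}(y-\sum a_i^2)$. For $\epsilon>0$ small, the polynomial
$$F:=(1+y)^{2|Z|}p-P^2$$
is at least $p/2$ and again satisfies the hypotheses. On the unit sphere of $\mathbb{R}^{n+1}$, its homogenization has finitely many zeros, all nondegenerate. By the Morse lemma and Theorem 4, it is a sum of squares on the sphere. Separate even and odd parts, homogenize the squares, and set the new variable equal to $1$. This gives, for some $N\ge1$,
$$(1+y)^Np\succeq P^2 .$$

We now remove the denominator. Set $A:=N+m+2|Z|$ and
$$\psi(y):=\frac1{P(-1)^2}\Big(\frac{\sin(b\sqrt y)}{\sqrt y\,\sinh b}\Big)^{2A},\qquad \phi:=P^2\psi .$$
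These are entire functions of $y$, and $\phi(-1)=1$. For $y\ge0$ we have $0\le\psi\le\epsilon_b(1+y)^{-A}$, where $\epsilon_b\to0$ as $b\to\infty$. The entire functions
$$u:=\Big(\frac{1-\phi}{1+y}\Big)^N,\qquad v:=\psi\sum_{j<N}(1-\phi)^j$$
satisfy $u(1+y)^N+vP^2=1$. By Lemma 1, $p+\kappa(1+y)^m\in\Sigma$ for some $\kappa>0$. Then

$$(11)\qquad p=u\big[(1+y)^Np-P^2\big]+vP^2\big[p+\kappa(1+y)^m\big]+\big(u-\kappa v(1+y)^m\big)P^2 .$$

For large $b$ and all $y\ge0$, we have $0\le\phi\le\frac12$, $u\ge2^{-N}(1+y)^{-N}$ and $0\le v\le N\psi$. Thus $u$, $v$ and $u-\kappa v(1+y)^m$ are nonnegative and bounded for $y\ge0$, once $b$ is large enough.

Let $V$ be any of these three functions. Theorem 7 gives $V(t^2)=|H_0(t^2)+tH_1(t^2)|^2$, with $H_0(t^2)$ and $H_1(t^2)$ of exponential type. Averaging over $\pm t$, as in [15], gives
$$V(y)=|H_0(y)|^2+\sum_i|x_iH_1(y)|^2 .$$
Substituting in (11) represents $p$ with finite type. ∎

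THEOREM 15. *If $p$ has degree $2m\ge4$ and $p^*>0$, then $\lambda_r(p)^{1/2r}=O(r^{-2/m})$. For every $m\ge2$ and $n\ge5$, some such $p$ has $\lambda_r(p)^{1/2r}\ge cr^{-2/m}$ for all large $r$.*

*Proof.* We use [18, Theorem 2.10], announced there with a Lean proof. It states that if $q\ge0$ on $[-1,1]^n$ and $k$ is large, then
$$q+Ck^{-4}\max_{[-1,1]^n}q=\sigma_0+\sum_i\sigma_i(1-x_i^2),$$
with $\sigma_i\in\Sigma$ and all terms of degree at most $2k$. Both $C$ and the required size of $k$ depend only on $n$ and $\deg q$.

Take $k:=\lfloor r/2\rfloor$, $R:=ck^{2/m}$ and $q:=p(Rx)-p^*$. For small $c$, we obtain such a representation of $p(Rx)-p^*/2$. On $[-\frac12,\frac12]^n$ we have $\sigma_i\le CR^{2m}$, so expansion in Chebyshev polynomials gives $\sum_{i\ge1}|\sigma_i|_1\le A^{2k}$ for a constant $A\ge1$. As $1-t^2+t^{2k}\ge0$, Lemma 1 gives
$$p(Rx)\succeq\frac{p^*}2-\sum_i\sigma_ix_i^{2k}\succeq\frac{p^*}2-A^{2k}(\Theta_k+\Theta_r).$$
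Since $(At)^{2k}\le4^{-k}+(2At)^{2r}$, it follows that $\lambda_r(p)\le2(2A/R)^{2r}$ for large $r$.

For the lower bound, let $Q(x_1,\dots,x_4)$ be a nonnegative quartic form outside $\Sigma$, such as the Choi–Lam form used in [18]. Set $p:=1+x_5^{2m-4}Q$, and suppose that $p+\Theta_r(x/R)\in\Sigma$. Substitute $x_i=R^{1-m/2}u_i$ for $i\le4$, $x_5=R$, and zero for the other variables. Then
$$2+Q(u)+\Theta_r(u/R^{m/2})\in\Sigma .$$
As $2+Q\notin\Sigma$, Lemmas 6 and 10 give $R^{m/2}\le Cr$ for large $r$. ∎

## 4. APPLICATION TO UNCONSTRAINED MINIMIZATION

4.1. **Choosing the exponent.** We can now say when the program (1) yields an upper bound on $p^*$.

COROLLARY 16. *Assume that $p$ has a positive definite leading form and a positive definite Hessian at each global minimizer, and that $p-p^*\notin\Sigma$. Let $r(\lambda)$ be the least $r>m$ with $\rho_{r,\lambda}\ge p^*$. As $\lambda\downarrow0$,*
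$$r(\lambda)\sim\frac{\log(1/\lambda)}{2\log\log(1/\lambda)},\qquad 0\le\rho_{r(\lambda),\lambda}-p^*\le\lambda^{1-o(1)}.$$

*Proof.* Write $\lambda_r:=\lambda_r(p-p^*)>0$. Lemma 6 and Theorems 13 and 14 give $\log(1/\lambda_r)=2r\log r+O(r)$. Thus $r(\lambda)\to\infty$, and the inequalities $\lambda_{r(\lambda)}\le\lambda<\lambda_{r(\lambda)-1}$ give the first formula. For the second, evaluate at a global minimizer $x^*$ to get $\rho_{r,\lambda}\le p^*+\lambda n\|x^*\|_\infty^{2r}$. ∎

4.2. **Examples.**

EXAMPLE 1. The Motzkin polynomial $M=1+x^2y^2(x^2+y^2-3)$ is, up to scaling, Example 4 of [8]. It has four real zeros and is not a sum of squares. Replacing a cubic by a sine in the decomposition used in [12] gives
$$M=\cos^2\frac{\pi x}2+\Big(\sin\frac{\pi x}2-xy^2\Big)^2+y^2\Big(x^4-3x^2+2x\sin\frac{\pi x}2\Big).$$
The last factor is nonnegative, because $\sin\frac{\pi x}2\ge\frac12(3x-x^3)$ for $x\ge0$. On $[0,1]$, this follows from the Hermite remainder formula at the nodes $-1,-1,0,1,1$. For $x=1+t\ge1$, it follows from $\cos\frac{\pi t}2\ge1-\frac32t^2$. Theorem 7 now gives $\tau(M)\le\pi/2$, so
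$$0<\lim_{r\to\infty}r\lambda_r(M)^{1/2r}\le\frac{\pi^2}4 .$$
In particular, $\lambda_r(M)=\exp(-2r\log r+O(r))$.

EXAMPLE 2. Example 9 of [8] is $p=\Theta_4+x_1^2x_2^2(x_1^2+x_2^2-3x_3^2)+x_3^6$. Its only zero is the origin, which is obstructed because the lowest homogeneous component is not a sum of squares. Hence no weight and no exponent $r\ge5$ make $p+\lambda\Theta_r$ a sum of squares. For a translate by $a\ne0$, Theorem 9 gives
$$\lambda_r\big(p(x-a)\big)^{1/2r}\to1/\|a\|_\infty .$$

EXAMPLE 3. Let $p$ be a nonnegative quartic form outside $\Sigma$, as in Example 6 of [8]. Again $\lambda_r(p)=\infty$. However, $0<\tau(p+1)<\infty$ by Lemma 6 and Theorems 13 and 15. Scaling then gives, for every $\epsilon>0$,
$$r\lambda_r(p+\epsilon)^{1/2r}\to\frac\pi2\,\epsilon^{-1/4}\,\tau(p+1).$$

## 5. CONCLUSIONS

Under the hypotheses of Corollary 16, the gradient equations of [8] can be traded for an exponent that grows more slowly than $\log(1/\lambda)$. More generally, for a nonnegative polynomial with finitely many real zeros, the nearest obstructed point determines the exponential rate of the thresholds. When the type is finite and positive, it determines their rate on the finer scale $r^{-2r}$.

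These statements are asymptotic for fixed $p$, and we have not made their constants effective. The lower bounds in (3) and (4) hold for arbitrary zero sets, while our upper bounds use finiteness. We leave open the case of infinite zero sets, as well as the exact value of $\tau(M)$.
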